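# Multilevel Inertial Proximal Incremental Aggregated Gradient Method: Optimal Time under General Delay Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the time that a master and $N$ workers need to minimize a sum of smooth convex functions and a convex regularizer under quadratic growth. Each worker has its own law of service times. If jobs can be aborted, these laws are essentially arbitrary. If they cannot, we assume only that the mean remaining service time stays comparable to the mean. In both cases the optimal time is a maximum over sets of workers: the time a set needs to deliver one fresh gradient, multiplied by the square root of its condition number. The upper bound is attained by an inertial aggregated gradient method that works on several time scales. The lower bound holds for all randomized algorithms.

**Keywords:** inertial method · incremental aggregated gradient · random delays · quadratic growth · time complexity

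## 1 Introduction

We study the composite problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad \Phi(x)=\sum_{n=1}^N f_n(x)+h(x).\tag{1}$$
The convex function $f_n$ has an $L_n$-Lipschitz gradient and is held by worker $n$. The convex regularizer $h$ is held by a master. The objective grows quadratically away from its minimizers with modulus $\beta$. We write $L=\sum_nL_n$ and $Q=L/\beta$.

### 1.1 The PIAG Method, Inertia and Delays

In the Proximal Incremental Aggregated Gradient (PIAG) method [2], the master takes proximal steps along the sum of the latest gradients it has received. With delays of at most $\tau$ iterations, it needs $O((\tau+1)Q\log(1/\epsilon))$ iterations [3]. Zhang, Peng, Zhang and Zhu [1] added two inertial steps and observed a speed-up, although the contraction factor they proved is best without inertia. Their first experiment lets the workers return in random order, and they note that in practice the order is set by completion times. This raises the question of how much acceleration a given population of workers permits.

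For a fixed delay, span methods need $\Omega((\tau+1)\sqrt Q\log(1/\epsilon))$ iterations [4]. Gürbüzbalaban et al. [5] recently attained this rate without idling, and showed that the classical constant-momentum methods do not. With fixed computation times and only a bound on the smoothness of the sum, the slowest worker sets the pace of every step [6, 7].

Random delays can be more favorable. For exponential service times, Glasgow and Wootters [8] gave a method that needs $\tilde O(N+\sqrt N Q)$ returns from $N$ identical workers. Black-box acceleration improves this to $\tilde O(N+N^{3/4}\sqrt Q)$. They proposed more general delay models for further study. Without delays, the optimal count is $\tilde\Theta(N+\sqrt{NQ})$ [9, 10].

### 1.2 Our Work and Contributions

A worker handles one *job* at a time. A job consists of at most two points, and its answer contains the values and gradients of $f_n$ at those points. The answer arrives after a random service time $X_n>0$. Put $q_n(t)=\mathbb P(X_n\le t)$ and $\tau_n=\mathbb EX_n$. The master computes instantly, may randomize, and may leave workers idle. We treat two models:

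- **(U)** Jobs are uninterruptible, as in [1].
- **(I)** The master may abort a job at any time.

The rate at which worker $n$ can deliver answers that are at most $t$ time units old is
$$r_n(t)=\frac{q_n(t)}{\tau_n}\ \text{ in (U)},\qquad r_n(t)=\sup_{0<s\le t}\frac{q_n(s)}{\mathbb E\min\{X_n,s\}}\ \text{ in (I)}.$$
For a nonempty set $S$ of workers, define
$$t_S=\inf\Big\{t>0:\ t\sum_{n\in S}r_n(t)\ge1\Big\},\qquad L_S=\sum_{n\in S}L_n .$$
We prove that, up to logarithmic factors independent of $\epsilon$ and $\beta$, the optimal time to reach relative accuracy $\epsilon$ is $\mathcal T\log(1/\epsilon)$, where
$$\boxed{\ \mathcal T=\max_{S\ne\emptyset}\ t_S\sqrt{1+L_S/\beta}\ }\tag{2}$$

The contributions are the following.

- We give a multilevel inertial method that attains (2). It reuses stale gradients on short time scales and adds sampled corrections wherever these are accurate enough.
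- We remove the need for memoryless service times. In model (U), a late job makes its worker predictably unavailable, so the responses are not independent samples. A randomized dispatch rule makes the accepted responses exactly independent.
- We prove the matching lower bound for all randomized algorithms, and evaluate (2) for several laws. Two laws with the same mean can differ by a factor $\sqrt N$.

Several ingredients come from earlier work. We use the negative momentum of Katyusha [9], nested control variates [11], and the principle behind gradient sliding [12]. The dispatch rule is in the spirit of domination by product measures [13], and the timeouts in (I) follow [14]. The hard function is Nesterov's chain [15], with the dead zones and random rotation of [10, 16].

Section 2 presents the method. Section 3 states the assumptions and proves both bounds. Section 4 gives examples, and Section 5 concludes.

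### Notations

- $\mathcal X\neq\emptyset$ is the solution set, $\Phi^*$ is the optimal value, and $d(x,\mathcal X)$ is the distance to $\mathcal X$.
- $t_n=t_{\{n\}}$, $t_{\max}=\max_nt_n$ and $\Lambda=\max_St_S^2L_S$. Thus $\mathcal T\asymp t_{\max}+\sqrt{\Lambda/\beta}$.
- $L_{\min}=\min_nL_n$ and $\lambda=\log(eL/L_{\min})$. We have $\lambda\ge\log(eN)$, with equality when the $L_n$ are equal.
- $D_n(v,x)=f_n(v)-f_n(x)-\langle\nabla f_n(x),v-x\rangle$.

Since each $r_n$ is nondecreasing,
$$t<t_S\ \Longrightarrow\ t\sum_{n\in S}r_n(t)<1\ \Longrightarrow\ t\le t_S.\tag{3}$$

## 2 The Multilevel Inertial PIAG Method

The method runs in stages, each started from the output of the previous one. Its parameters are
$$J=\lceil\log_4\min\{Q,L/L_{\min}\}\rceil,\qquad \delta_j=2^j\sqrt{\Lambda/L},\qquad m_j=15\cdot2^{-j}\sqrt{(J+1)Q}$$
for the levels $j=0,\dots,J$. Let $M=(J+1)m_0$. A stage has $K$ iterations, where $K$ is the least multiple of $2^J$ with $K\ge3M$.

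**Levels of a worker.** Let $j_n$ be the least $j\le J$ with $\delta_j\ge t_n$, or $J$ if there is none. Let $i_n$ be the least $i\in\{0,\dots,j_n\}$ such that
$$L_n\le2\cdot4^{-j}L\,\delta_jr_n(\delta_j)\qquad\text{for all } j \text{ with } i\le j<j_n.\tag{4}$$
The master waits for worker $n$ at level $j_n$, samples it at levels $i_n,\dots,j_n-1$, and does not contact it at finer levels.

**Inertial sequences.** A *$j$-block* is a set $\{a2^j+1,\dots,(a+1)2^j\}$ with $a\in\mathbb Z$. For a sequence $(v_k)$, let $v_k^{[j]}$ be its mean over the $j$-block *preceding* the one that contains $k$.

The master keeps a sequence $z_k$, and two sequences $x_{n,k},y_{n,k}$ for each worker. Set $z_k=y_{n,k}=x_0$ for $k\le0$. Let $\sigma_n=1+\sum_{j=i_n}^{j_n}m_j$, and let $\bar z_{n,k}$ be the mean of $z$ over the $i_n$-block containing $k$. For $k\ge1$ define
$$\sigma_nx_{n,k}=z_k^{[i_n]}+\sum_{j=i_n}^{j_n}m_jy_{n,k}^{[j]},\qquad \sigma_ny_{n,k}=\bar z_{n,k}+\sum_{j=i_n}^{j_n}m_jy_{n,k}^{[j]}.\tag{5}$$
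So $x_{n,k}$ is known when its $i_n$-block begins, and $y_{n,k}$ when that block ends.

The query points are $p_{n,k}^{i_n}=x_{n,k}$ and $p_{n,k}^j=y_{n,k}^{[j]}$ for $i_n<j\le j_n$. Put
$$\Delta_{n,k}^j=\nabla f_n(p_{n,k}^j)-\nabla f_n(p_{n,k}^{j+1}),\qquad i_n\le j<j_n.$$
Both $p_{n,k}^j$ and $\Delta_{n,k}^j$ are constant on each $j$-block and are determined by the values of $z$ before that block.

**Algorithm 1 (one stage of the master procedure).** The input is $x_0\in\operatorname{dom}h$. For $k=1,\dots,K$:

1. For $j=J,J-1,\dots,0$, if a $j$-block begins at $k$, do the following and keep the results throughout that block.
   - *Collect.* Obtain $\nabla f_n(p^j_{n,k})$ from all workers with $j_n=j$, in parallel, waiting as long as necessary.
   - *Poll.* For $\delta_j$ time units, request $\Delta_{n,k}^j$ by Algorithm 2 from all workers with $i_n\le j<j_n$, in parallel. Let $\chi_{n,k}^j\in\{0,1\}$ indicate success.
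2. Aggregate
$$g_k=\sum_{n=1}^N\Big(\nabla f_n(p_{n,k}^{j_n})+\sum_{j=i_n}^{j_n-1}\frac{\chi_{n,k}^j}{\pi_n^j}\Delta_{n,k}^j\Big).$$
3. Take the proximal step
$$z_k=\arg\min_z\Big\{h(z)+\langle g_k,z\rangle+\sum_{j=0}^J\frac{\beta m_j}2\|z-z_k^{[j]}\|^2\Big\}.$$

The output is $\hat x=\big(Mx_0+\sum_{k=1}^Kz_k\big)/(M+K)$.

**Algorithm 2 (polling worker $n$ at level $j$).**

*Model (U).* The master keeps a flag and a number $a$ for this worker, shared by all levels. After each collection from the worker, it declares the worker *active* and sets $a=1$. At a poll, let
$$\rho=\frac{2^{j-j_n}}{J+1},\qquad \pi_n^j=\rho\,q_n(\delta_j).$$

1. If the worker is active, send it the job with probability $\rho/a$.
2. If this job is answered within time $\delta_j$, set $\chi=1$ and $a\leftarrow1$.
3. In every other case, including when no job was sent, set $\chi=0$ and $a\leftarrow(a-\rho)/(1-\pi_n^j)$.
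4. If a job was sent and is late, declare the worker inactive and discard the eventual answer.

*Model (I).* Fix $s\in(0,\delta_j]$ with $q_n(s)\ge\frac12r_n(\delta_j)\,\mathbb E\min\{X_n,s\}$. Make up to $\lfloor\delta_j/s\rfloor$ attempts, aborting each after time $s$. Here $\pi_n^j=1-(1-q_n(s))^{\lfloor\delta_j/s\rfloor}$. A collection repeats this routine, with $2t_n$ in place of $\delta_j$, until it succeeds.

**Remark 1.** If $f_n$ is quadratic, one point per job suffices. Indeed,
$$\nabla f_n(p)-\nabla f_n(p')=\nabla f_n(p^\circ+p-p')-\nabla f_n(p^\circ),$$
where $p^\circ$ is the last collected point. This covers both test problems of [1].

## 3 Linear Convergence and Optimality

### 3.1 Assumptions

**Assumption 1.** Each $f_n:\mathbb R^d\to\mathbb R$ is convex with an $L_n$-Lipschitz gradient, where $L_n>0$. In particular,
$$\frac1{2L_n}\|\nabla f_n(v)-\nabla f_n(x)\|^2\le D_n(v,x)\le\frac{L_n}2\|v-x\|^2.\tag{6}$$

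**Assumption 2.** The function $h$ is proper, closed and convex.

**Assumption 3.** Service times are independent of one another and of the problem. Those of worker $n$ are distributed as $X_n$.

- In (U), $\tau_n<\infty$, and there is $A\ge1$ such that $\mathbb E[X_n-s\mid X_n>s]\le A\tau_n$ for all $n$ and all $s\ge0$ with $q_n(s)<1$.
- In (I), $X_n$ may be infinite, $q_n\not\equiv0$, and $q_n(s)=O(s)$ as $s\downarrow0$. We put $A=1$.

**Assumption 4.** For some $\beta\in(0,L]$, we have $\Phi(x)-\Phi^*\ge\frac\beta2d^2(x,\mathcal X)$ for all $x$.

The condition in (U) holds with $A=1$ for constant, uniform, exponential and shifted exponential times. It also holds whenever $X_n\le A\tau_n$. The condition at zero in (I) only excludes workers that restarting makes infinitely fast. In both models $0<t_S<\infty$.

### 3.2 Key Lemmas and Main Results

#### 3.2.1 Key Lemmas

The first lemma is where the maximum over sets enters. It shows that the workers who cannot be sampled on a given time scale carry little curvature in total.

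**Lemma 1.** *For $0\le j\le J$, we have $\sum_{n:\,i_n=j}L_n\le4^{1-j}L$.*

*Proof.* The case $j=0$ is trivial. Let $j\ge1$ and suppose that $B=\{n:i_n=j\}$ is nonempty. Put $t=\delta_{j-1}$ and $H_n=tr_n(t)$.

For $n\in B$ we have $j-1<j_n$. Hence $t<t_n$, and $H_n<1$ by (3). By minimality of $i_n$, inequality (4) fails at level $j-1$, which means $L_n>2\Lambda H_n/t^2$.

Suppose that $\sum_BH_n\ge1$. Then some $S\subseteq B$ satisfies $\frac12\le\sum_SH_n<1$. To find it, take one worker with $H_n\ge\frac12$ if there is one, and otherwise add workers until the sum reaches $\frac12$. This set has $t_S\ge t$ by (3), and $L_S>\Lambda/t^2$. That contradicts the definition of $\Lambda$.

Therefore $\sum_BH_n<1$. So $t_B\ge t$ and $L_B\le\Lambda/t^2=4^{1-j}L$. ∎

The iterates depend on the service times only through the indicators $\chi$. In model (U) they therefore do not reveal which workers are busy. The next lemma uses this.

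**Lemma 2.** *(a) Algorithm 2 is well defined. Its indicators, one for each worker and poll, are mutually independent. They satisfy*
$$\mathbb P(\chi_{n,k}^j=1)=\pi_n^j,\qquad \frac{L_n}{\pi_n^j}\le\frac{\beta m_j^2}{12}.$$
*(b) A collection from workers with $t_n\le t$ has expected duration $O(At\log(eN))$, conditionally on the past.*

*Proof.* *Model (U).* Between two collections, worker $n$ takes part in $2^{j_n-j}$ polls at each of at most $J$ levels $j$. The numbers $\rho$ of these polls therefore sum to less than $1$. A poll lowers $a$ by at most $\rho$, so $a>\rho$ at every poll.

We claim that, before each poll, $a$ is the conditional probability that the worker is active, given its earlier indicators. This holds just after a collection. Suppose it holds before some poll. Conditionally on the earlier indicators:

- a job is sent with probability $a\cdot\rho/a=\rho$;
- $\chi=1$ with probability $\rho q_n(\delta_j)=\pi_n^j$, and then the worker is active;
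- with probability $a-\rho$, we have $\chi=0$ and the worker is still active.

The update of $a$ is thus Bayes' rule, and the claim follows by induction.

The conditional success probability $\pi_n^j$ does not depend on the earlier indicators. So the indicators of one worker are independent. They are functions of that worker's service times and dispatch coins alone, so different workers are independent too.

We have $tr_n(t)\le t/\tau_n$, and $q_n(2\tau_n)\ge\frac12$ by Markov's inequality. Hence
$$\tau_n\le t_n\le2\tau_n.\tag{7}$$
If the worker is polled at all, then $\delta_{j_n}=2\delta_{j_n-1}<2t_n\le4\tau_n$. Therefore
$$\pi_n^j=\frac{\delta_jq_n(\delta_j)}{(J+1)\delta_{j_n}}\ge\frac{\delta_jr_n(\delta_j)}{4(J+1)}.$$

By Assumption 3 and Markov's inequality, a job of any age ends within a further $2A\tau_n$ time units with probability at least $\frac12$. A collection waits for at most two jobs per worker. The resulting geometric tails, (7) and a union bound give (b).

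*Model (I).* Independence is immediate. Consider the routine with a duration $t$ such that $r_n(t)>0$. If $q_n(s)\ge\frac12$, it succeeds with probability at least $\frac12$. Otherwise $\mathbb E\min\{X_n,s\}\ge s/2$, so $q_n(s)\ge sr_n(t)/4$. Since $\lfloor t/s\rfloor\ge t/(2s)$, the routine then succeeds with probability at least $1-e^{-tr_n(t)/8}$.

In either case the success probability is at least $\min\{1,tr_n(t)\}/9$. Taking $t=2t_n$ gives (b) as before. Taking $t=\delta_j<t_n$ gives $\pi_n^j\ge\delta_jr_n(\delta_j)/9$.

In both models, (4) now yields $L_n/\pi_n^j\le18(J+1)4^{-j}L$. Since $\beta m_j^2=225(J+1)4^{-j}L$, part (a) follows. ∎

We next prove two descent-type inequalities, which hold for every outcome of the polls. Sums over $k$ run from $1$ to $K$ unless stated otherwise. Put
$$V_j=\sum_k\|z_k-z_k^{[j]}\|^2,\qquad B_n^j=\sum_kD_n(p_{n,k}^j,x_{n,k}),$$
so that $B_n^{i_n}=0$. If $v_k=x_0$ for $k\le0$ and $\varphi$ is convex, Jensen's inequality on each block gives
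$$\sum_k\varphi(v_k^{[j]})\le2^j\varphi(x_0)+\sum_{k=1}^{K-2^j}\varphi(v_k),\tag{8}$$
with equality when $\varphi$ is affine.

**Lemma 3.** *For every $u\in\operatorname{dom}h$,*
$$(K+M)h(\hat x)-Mh(x_0)-Kh(u)+\sum_k\langle g_k,z_k-u\rangle\le\frac{\beta M}2\|x_0-u\|^2-\sum_{j=0}^J\frac{\beta m_j}2V_j .$$

*Proof.* Strong convexity of the proximal subproblem gives
$$h(z_k)-h(u)+\langle g_k,z_k-u\rangle\le\sum_j\frac{\beta m_j}2\Big(\|u-z_k^{[j]}\|^2-\|u-z_k\|^2-\|z_k-z_k^{[j]}\|^2\Big).$$
Sum over $k$, apply (8) to $\varphi=\|u-\cdot\|^2$, and use $\sum_j2^jm_j=M$. Finally, convexity gives $(K+M)h(\hat x)\le Mh(x_0)+\sum_kh(z_k)$. ∎

Different workers use different averaging recursions. The next lemma shows that all of these control the same point $\hat x$.

**Lemma 4.** *For every $n$ and $u$,*
$$(K+M)f_n(\hat x)-Mf_n(x_0)-Kf_n(u)\le\sum_k\langle\nabla f_n(x_{n,k}),z_k-u\rangle+\frac{L_n}{2m_{i_n}}V_{i_n}-\sum_{j=i_n}^{j_n}m_jB_n^j .$$

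*Proof.* We drop the index $n$ from $f_n$, $D_n$, $\sigma_n$ and the sequences. Write $i=i_n$ and $I=\{i_n,\dots,j_n\}$.

Let $\ell_k=f-D(\cdot,x_k)$ be the linearization of $f$ at $x_k$. It is the same affine function throughout an $i$-block. By (5),
$$\sum_k\ell_k(z_k)=\sum_k\ell_k(\bar z_k)=\sum_k\Big(\sigma\ell_k(y_k)-\sum_{j\in I}m_j\ell_k(y_k^{[j]})\Big).$$
Define $\Gamma(\varphi)=\sum_k\big(\sigma\varphi(y_k)-\sum_{j\in I}m_j\varphi(y_k^{[j]})\big)$. Substitute $\ell_k=f-D(\cdot,x_k)$ and drop the nonnegative terms $m_iD(y_k^{[i]},x_k)$. This gives
$$\sum_k\ell_k(z_k)\ge\Gamma(f)-\sigma\sum_kD(y_k,x_k)+\sum_{j\in I}m_jB_n^j.\tag{9}$$

We have $y_k-x_k=(\bar z_k-z_k^{[i]})/\sigma$ and $\sigma\ge m_i$. So (6) and Jensen's inequality on each $i$-block give
$$\sigma\sum_kD(y_k,x_k)\le\frac{L_n}{2m_i}V_i.\tag{10}$$

For convex $\varphi$, inequality (8) gives
$$\Gamma(\varphi)+M\varphi(x_0)\ge\sum_k\varphi(y_k)+\sum_{j\in I}m_j\sum_{k=K-2^j+1}^K\varphi(y_k)+(M-|I|m_0)\varphi(x_0).$$
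The right side is a nonnegative combination of values of $\varphi$, with total weight $K+M$. For affine $\varphi$ equality holds, and by (5) the left side equals $\sum_k\varphi(z_k)+M\varphi(x_0)=(K+M)\varphi(\hat x)$. The combination therefore has barycenter $\hat x$. Jensen's inequality now gives
$$\Gamma(f)+Mf(x_0)\ge(K+M)f(\hat x).\tag{11}$$

By convexity, $\ell_k(z_k)\le f(u)+\langle\nabla f(x_k),z_k-u\rangle$. Combining this with (9)–(11) proves the lemma. ∎

The last lemma supplies the function for the lower bound.

**Lemma 5.** *Let $b>0$ and $R\in\mathbb N$, and let $\theta\in(0,1)$ solve $\theta+1/\theta=2+b$. There are $\eta,W>0$, independent of $d$, with the following property.*

*Given orthonormal $e_1,\dots,e_{R+1}\in\mathbb R^d$, call $x$ $l$-blind if $\|x\|^2>3W$, or if $|\langle e_s,x\rangle|\le\eta$ for all $s\ge l$. There are functions $f,f^{(1)},\dots,f^{(R)}$ such that:*

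1. *$f$ is convex with a $330$-Lipschitz gradient.*
2. *$f^{(l)}$ is determined by $e_1,\dots,e_l$, and has the same value and gradient as $f$ at every $l$-blind point.*
3. *With $G=f+\frac b2\|\cdot\|^2$, every $(R+1)$-blind point satisfies*
$$G(x)-\min G\ge\tfrac b4\,\theta^{2R+2}\,(G(0)-\min G)>0 .$$

*Proof.* Write $u_0=1$, $u_s=\langle e_s,x\rangle$ and $\phi(v)=(|v|-2\eta)_+^2$. Put $W=1+3/b$ and
$$\psi(x)=\frac12\sum_{s=1}^{R+1}\phi(u_{s-1}-u_s)+\frac{1-\theta}2\phi(u_{R+1}),\qquad w(x)=3\|x\|^2-W.$$
Define
$$f=\max_{0\le a\le1}\Big\{(1-a)\psi+aw-\frac{Wa^2}2\Big\}.$$
Define $f^{(l)}$ in the same way, with $\psi$ replaced by $\frac12\sum_{s\le l}\phi(u_{s-1}-u_s)$.

*Property 1.* The function $\psi$ is convex with a $4$-Lipschitz gradient, and $0\le\psi\le1+2\|x\|^2$. So $f$ is convex. Its gradient is $(1-a)\nabla\psi+a\nabla w$, where $a$ is $(w-\psi)/W$ clipped to $[0,1]$.

For $\|x\|^2\ge3W$ we have $a=1$ and $f=w-W/2$. On the ball $\|x\|^2\le3W$ we have $\|\nabla\psi\|^2\le8\psi\le56W$, and hence $\|\nabla w-\nabla\psi\|\le18\sqrt W$. Thus $\nabla f$ is Lipschitz with constant $6+18^2=330$.

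*Property 2.* Outside the ball, both functions equal $w-W/2$. At any other $l$-blind point, the omitted terms vanish together with their gradients.

*Property 3.* Let $x^*$ minimize $\psi+\frac b2\|\cdot\|^2$. Since $\psi(0)\le\frac12$, we have $\|x^*\|^2\le1/b\le W/3$. Now $f\ge\psi$, with equality when $\|x\|^2\le W/3$. So $x^*$ minimizes $G$, and $G(0)-\min G\le\frac12$.

For $\eta=0$, the optimality equations give $x^*=\sum_s\theta^se_s$. By strong convexity, $x^*$ is continuous in $\eta$. Choose $0<\eta\le\theta^{R+1}/4$ such that $\langle e_{R+1},x^*\rangle\ge\frac34\theta^{R+1}$. Then $x^*\ne0$, and every $(R+1)$-blind point is at distance at least $\theta^{R+1}/2$ from $x^*$. The $b$-strong convexity of $G$ finishes the proof. ∎

#### 3.2.2 Main Results

**Theorem 1.** *Under Assumptions 1–4, one stage of Algorithm 1 satisfies*
$$\mathbb E\Phi(\hat x)-\Phi^*\le\frac14\Big(\Phi(x_0)-\Phi^*+\frac\beta2d^2(x_0,\mathcal X)\Big)\le\frac12\big(\Phi(x_0)-\Phi^*\big).\tag{12}$$
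*Its expected duration is $O(A\lambda^{7/2}\mathcal T)$ in both models. Quadratic growth is used only for the second inequality in (12).*

*Proof.* Let $u$ be the projection of $x_0$ onto $\mathcal X$. The differences $\Delta_{n,k}^j$ telescope in $j$, so
$$g_k=\sum_n\nabla f_n(x_{n,k})+\sum_j\xi_k^j,\qquad \xi_k^j=\sum_{n:\,i_n\le j<j_n}\Big(\frac{\chi_{n,k}^j}{\pi_n^j}-1\Big)\Delta_{n,k}^j .$$
Add Lemma 3 to the sum of Lemma 4 over $n$. Lemma 1 gives $\sum_{n:\,i_n=j}L_n/(2m_j)\le\beta m_j/4$. Therefore
$$\begin{aligned}(K+M)(\Phi(\hat x)-\Phi^*)\le{}&M\Big(\Phi(x_0)-\Phi^*+\frac\beta2\|x_0-u\|^2\Big)\\&+\sum_{j,k}\langle\xi_k^j,u-z_k\rangle-\sum_j\frac{\beta m_j}4V_j-\sum_n\sum_{j=i_n}^{j_n}m_jB_n^j .\end{aligned}\tag{13}$$
We show that the second line has nonpositive expectation.

The vectors $z_k^{[j]}$ and $\Delta_{n,k}^j$ are determined by the indicators of polls held before the $j$-block of $k$. By Lemma 2(a), $\mathbb E\langle\xi_k^j,u-z_k^{[j]}\rangle=0$. Young's inequality then gives
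$$\mathbb E\sum_k\langle\xi_k^j,u-z_k\rangle\le\frac{\beta m_j}4\,\mathbb EV_j+\frac1{\beta m_j}\sum_k\mathbb E\|\xi_k^j\|^2.\tag{14}$$

Independence across workers gives $\mathbb E\|\xi_k^j\|^2\le\sum_n\mathbb E\|\Delta_{n,k}^j\|^2/\pi_n^j$. Adding and subtracting $\nabla f_n(x_{n,k})$ and using (6), we get
$$\|\Delta_{n,k}^j\|^2\le4L_n\big(D_n(p_{n,k}^j,x_{n,k})+D_n(p_{n,k}^{j+1},x_{n,k})\big).$$
By Lemma 2(a), the last term of (14) is therefore at most
$$\frac{m_j}3\sum_{n:\,i_n\le j<j_n}\mathbb E\big(B_n^j+B_n^{j+1}\big).$$

After summation over $j$, each $B_n^j$ with $j>i_n$ has coefficient at most $(m_j+m_{j-1})/3=m_j$, while $B_n^{i_n}=0$. The negative terms of (13) thus absorb the right side of (14). Since $K\ge3M$, (12) follows.

It remains to bound the duration. Level $j$ is visited $K2^{-j}$ times, so the polls take $(J+1)K\delta_0$ in total. Workers with $j_n=j<J$ have $t_n\le\delta_j$. For level $J$, the inequality $\Lambda\ge t_{\max}^2L_{\min}$ gives
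$$2^{-J}t_{\max}\le\max\{t_{\max}/\sqrt Q,\ \delta_0\}\le\mathcal T/\sqrt Q .$$
By Lemma 2(b), the stage has expected duration
$$O\big(A(J+1)\log(eN)\,K\,\mathcal T/\sqrt Q\big).$$
Finally, $2^J\le2\sqrt Q\le M$. Hence $K\le4M=60(J+1)^{3/2}\sqrt Q$, and $J+1=O(\lambda)$. ∎

To state optimality, fix the service laws, the $L_n$ and $\beta$. Consider randomized algorithms that know these data and $h$, and that send finitely many jobs in finite time. We require the output to satisfy
$$\mathbb E\Phi(\hat x)-\Phi^*\le\epsilon\,(\Phi(x_0)-\Phi^*)$$
for every admissible problem, starting point and dimension. Let $\mathrm{Time}(\epsilon)$ be the infimum, over such algorithms, of the worst-case expected running time.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, under Assumptions 1–4 and in both models,*
$$\frac{c\,\mathcal T}{\lambda}\le\liminf_{\epsilon\to0}\frac{\mathrm{Time}(\epsilon)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\mathrm{Time}(\epsilon)}{\log(1/\epsilon)}\le CA\lambda^{7/2}\,\mathcal T .$$
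*If $L_{\min}\ge\beta$, the factor $1/\lambda$ can be omitted from the lower bound.*

*Proof.* For the upper bound, run $\lceil\log_2(1/\epsilon)\rceil$ stages and apply Theorem 1.

For the lower bound, fix a set $S$ and an algorithm whose expected time is at most $T$ on every problem. We may enlarge $T$ to exceed a constant that depends only on the service laws. Apply Lemma 5 with
$$b=330\beta/L_S,\qquad R=\lceil48T/t_S\rceil,$$
and a uniformly random orthonormal system $e_1,\dots,e_{R+1}$. Take $x_0=0$ and $h=\frac\beta2\|\cdot\|^2$. Let $f_n=L_nf/330$ for $n\in S$, and $f_n=0$ otherwise. Then $\Phi=L_SG/330$ is $\beta$-strongly convex, so the problem is admissible.

Only jobs sent to $S$ carry information. Give such a job *depth* $l$ if the greatest depth among the answers received by the time it is sent is $l-1$. This greatest depth is $0$ initially. An answer has the depth of its job, and the depth of the output is defined as for a job.

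*Step 1: depth grows slowly.* Let $t=t_S/2$, and call an answer *fast* if its service time is at most $t$. We claim that worker $n$ gives at most $4Tr_n(t)$ fast answers in expectation by time $2T$.

- In (U), the $i$-th job can start by time $2T$ only if the first $i-1$ service times sum to at most $2T$. This event is independent of the $i$-th service time. By the elementary renewal theorem, the probabilities of these events sum to at most $4T/\tau_n$ for large $T$. Multiplying by $q_n(t)$ gives the claim.
- In (I), consider a job started before time $2T$. Let $s$ be the age at which it would be aborted if it were never answered, capped by $t$ and by the time left until $2T$. Then $s$ is independent of the job's own service time $X$. So the job yields a fast answer by time $2T$ with probability $\mathbb Eq_n(s)\le r_n(t)\,\mathbb E\min\{X,s\}$. The durations $\min\{X,s\}$ of one worker's jobs sum to at most $2T$, which gives the claim.

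An answer of depth $l$ ends a chain of $l$ answered jobs whose time intervals do not overlap. By time $2T$, at most $2T/t$ jobs in such a chain are not fast. By (3), the greatest depth received by time $2T$ has expectation at most
$$\frac{2T}t+4T\sum_{n\in S}r_n(t)\le\frac{12T}{t_S}.$$
It therefore exceeds $R$ with probability at most $\frac14$. The algorithm runs beyond time $2T$ with probability at most $\frac12$.

*Step 2: depth $l$ reveals only $l$ directions.* Consider an auxiliary run with the same coins and service times, in which jobs of depth $l\le R$ are answered using $f^{(l)}$. Stop this run just before an answer of depth $R+1$ arrives.

Until the first answer of depth $l$, the auxiliary run involves only $e_1,\dots,e_{l-1}$. Every job of depth $l$ that is ever answered is in progress at that moment. Consider the points of the depth-$l$ jobs then in progress, together with the output if it has depth $l$. There are at most $2N+1$ such points. They are determined by $e_1,\dots,e_{l-1}$, the coins and the service times.

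Condition on these data. If such a point has $\|x\|^2\le3W$, then $\mathbb E\langle e_s,x\rangle^2\le3W/(d-R)$ for every $s\ge l$. Hence, for all $l\le R+1$ simultaneously, these points are $l$-blind except with probability at most
$$\frac{3W(2N+1)(R+1)^2}{(d-R)\eta^2}.$$
Choose $d$ so that this is at most $\frac18$. When all the points are blind, Lemma 5 shows that the true run agrees with the auxiliary run until the latter stops.

*Step 3: conclusion.* By Steps 1 and 2, with probability at least $\frac18$ the true output has depth at most $R+1$ and is $(R+1)$-blind. Lemma 5 gives $\epsilon\ge b\,\theta^{2R+2}/32$, that is,
$$\log\frac1\epsilon\le\Big(\frac{96T}{t_S}+4\Big)\log\frac1\theta+\log\frac{32}b .$$
Since $1/\theta\le(1+\sqrt b)^2$, we have $\log(1/\theta)\le38\log(1+\sqrt{\beta/L_S})$. Thus
$$\liminf_{\epsilon\to0}\frac{\mathrm{Time}(\epsilon)}{\log(1/\epsilon)}\ge\frac{c'\,t_S}{\log(1+\sqrt{\beta/L_S})}$$
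for an absolute constant $c'>0$.

If $L_S\ge\beta$, the denominator is at most $\sqrt{\beta/L_S}$. If $L_S<\beta$, it is at most $\lambda$, and $\sqrt{1+L_S/\beta}\le\sqrt2$. Maximizing over $S$ completes the proof. ∎

**Remark 2.** The lower bound holds for jobs with any fixed number of points, since only the choice of $d$ changes. Allowing more than two points per job thus gains at most a factor $O(A\lambda^{9/2})$.

Error bounds other than quadratic growth were left for future work in [1]. They follow from the first inequality of (12).

**Corollary 1.** *Replace Assumption 4 by $d^2(x,\mathcal X)\le\omega(\Phi(x)-\Phi^*)$ on $\operatorname{dom}h$, where $\omega$ is concave, nondecreasing and positive on $(0,\infty)$. Let $\epsilon_0>0$ bound the initial error and put $\epsilon_s=2^{-s}\epsilon_0$. Run stage $s=0,1,\dots$ with $\beta=\min\{L,2\epsilon_s/\omega(\epsilon_s)\}$. Then its output has expected error at most $\epsilon_{s+1}$, and its expected duration is*
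$$O\Big(A\lambda^{7/2}\big(t_{\max}+\sqrt{\Lambda\,\omega(\epsilon_s)/\epsilon_s}\big)\Big).$$

*Proof.* By induction and Jensen's inequality, the input of stage $s$ satisfies $\mathbb Ed^2(x_0,\mathcal X)\le\omega(\epsilon_s)$. Apply the first inequality of (12). For the duration, use Theorem 1 and $\Lambda\le t_{\max}^2L$. ∎

## 4 Examples

We evaluate (2) in model (U).

### 4.1 Unequal Workers

Suppose first that the service times are constant. Then $t_S=\min_{n\in S}\tau_n$, and
$$\mathcal T=\max_n\ \tau_n\Big(1+\frac1\beta\sum_{n':\,\tau_{n'}\ge\tau_n}L_{n'}\Big)^{1/2}.$$
The curvatures of slow workers add up.

Now suppose that $q_n(t)\ge t/(2\tau_n)$ for $t\le\tau_n$. This holds for exponential times and for times uniform on $(0,2\tau_n)$. Put $t=t_S/2$. By (7), $t\le\tau_n$ for every $n\in S$. So (3) gives $t^2\sum_{n\in S}\tau_n^{-2}<2$, and therefore $t_S^2L_S\le8\max_nL_n\tau_n^2$. Singletons give the reverse bound up to a constant, so
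$$\mathcal T\asymp\max_n\ \tau_n\sqrt{1+L_n/\beta}.$$
Up to logarithms, the coupled problem takes no longer than the hardest of the $N$ separate problems $\min f_n+\frac\beta2\|\cdot\|^2$, each solved by its own worker.

### 4.2 Identical Workers

Let $L_n=L/N$ and $Q\ge N$, and let the mean service time be of order $\tau$. We measure time in units of $\tau/N$, the order of the gap between returns when all workers are busy. Formula (2) gives the following values. In the second row, the constants may depend on the shape $a$.

| Service time | Order of $t_S/\tau$ for a set of $g$ workers | Order of $N\mathcal T/\tau$ |
|---|---|---|
| constant | $1$ | $N\sqrt Q$ |
| Gamma with shape $a>0$ | $g^{-1/(a+1)}$ | $N^{\max\{1/2,\ a/(a+1)\}}\sqrt Q$ |
| $\tau/N$ with probability $p\in[\frac1N,\frac12]$, otherwise $\tau$ | $\min\{1,1/(pg)\}$ | $\sqrt{NQ/p}$ |

The second row uses $q_n(t)\asymp(t/\tau)^a$ for $t\le\tau$. It has a transition at $a=1$. For $a\le1$, the delay-free complexity $\sqrt{NQ}$ is attained up to logarithms. For $a>1$, every algorithm loses a power of $N$.

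In the third row, the maximizing set has about $1/p$ members. So sets of intermediate size are needed in (2).

## 5 Conclusion

Up to logarithmic factors, the optimal time of a parameter server with independent service times is the subset maximum (2). It depends on how often the workers answer quickly, and the mean or maximal delay alone does not determine it. Inertia on several time scales attains this time under quadratic growth, even when workers can be neither interrupted nor treated as memoryless.

The method needs the service laws to be known, and a logarithmic gap remains between the two bounds. We have not settled three cases: correlated workers, heavy-tailed uninterruptible workers, and nonquadratic losses with a single gradient per job.
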